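\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\title{Short proofs of error bounds for the Rayleigh--Ritz and refined
Rayleigh--Ritz methods for nonlinear eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the three main a priori error estimates of Jia and
Zheng for the Rayleigh--Ritz and refined Rayleigh--Ritz methods, applied to a
simple eigenpair of an analytic regular nonlinear eigenvalue problem. Let
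$\eps$ be the deviation of the eigenvector from the projection subspace. The
estimate $O(\eps^{1/m_\mu})$ for a Ritz value $\mu$ that is a pole of order
$m_\mu$ of the projected resolvent is read off from a partial fraction
expansion, without the original rank assumptions. As in the original proof,
the constant depends on the projected problem. This cannot be avoided: Ritz
values are known not to converge in general, and we show that they can fail
even for a Hermitian pencil. If the projected problems are uniformly regular,
a Ritz value does converge. The bounds for the Ritz vector and the refined
Ritz vector are obtained, in slightly sharper form, from an elementary
inequality for the second smallest singular value. The first bound needs a
separation condition on the projected problem. The second shows that the
refined Ritz vector converges whenever $\eps\to0$ and the Ritz value tends to
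the desired eigenvalue.
\end{abstract}

\section{Introduction}

Consider the nonlinear eigenvalue problem (NEP)
\begin{equation}\label{nep}
  T(\lambda)x=0,
\end{equation}
in which $T:\Omega\to\C^{n\times n}$ is analytic on a connected open set
$\Omega\subseteq\C$ and is regular, meaning that $\det T\not\equiv0$. We seek
an eigenpair $(\lambda_*,x_*)$ with $\|x_*\|=1$ that is \emph{simple}, in the
sense that $\lambda_*$ is a simple zero of $\det T$. All norms are 2-norms,
and uniqueness of a unit vector is understood up to a scalar factor. The null
space at a simple eigenvalue is one-dimensional. Otherwise, after a constant
change of basis, two columns would vanish there and the determinant would have
a multiple zero.

Let $\cW\subseteq\C^n$ be an $m$-dimensional subspace with orthonormal basis
$W$ and orthogonal projector $P=WW^H$. The \emph{Rayleigh--Ritz method}
replaces \eqref{nep} by the projected problem
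\begin{equation}\label{proj}
  B(\mu)z=0,\qquad \|z\|=1,\qquad\text{where } B(\lambda)=W^HT(\lambda)W,
\end{equation}
and returns a Ritz value $\mu$ with its Ritz vector $\widetilde x=Wz$. The
\emph{refined Rayleigh--Ritz method} keeps $\mu$ and returns a refined Ritz
vector, that is, a unit vector $\widehat x\in\cW$ with
\begin{equation}\label{refined}
  \|T(\mu)\widehat x\|=\min_{v\in\cW,\ \|v\|=1}\|T(\mu)v\|.
\end{equation}
The question is how accurate $\mu$, $\widetilde x$ and $\widehat x$ are when
the deviation
\[
  \eps=\sin\angle(x_*,\cW)=\|(I-P)x_*\|
\]
is small. We assume $\eps<1$ throughout, and we fix a closed disc
$\cD=\{\lambda:|\lambda-\lambda_*|\le r\}\subset\Omega$ with $r>0$.

For $T(\lambda)=A-\lambda I$, refined Ritz vectors are due to Jia
\cite{Jia1997}. Jia and Stewart \cite{JS1999,JS2001} show that $\eps\to0$
forces a Ritz value and its refined Ritz vector to converge, whereas the Ritz
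vector needs a separation condition. Huang, Jia and Lin \cite{HJL} treat
quadratic problems with a positive definite leading coefficient, and
Hochstenbach and Sleijpen \cite{HS} bound the refined residual for polynomial
problems. Jia and Zheng \cite{JZ} analyze the general NEP \eqref{nep}. Their
main result consists of three estimates, for $\mu$, $\widetilde x$ and
$\widehat x$; these are Theorems 2.10, 3.3 and 4.1 of \cite{JZ}. The first is
reached through a backward perturbation of $B$, a study of the singular values
of Jordan blocks, Keldysh's theorem and Moore--Penrose inverses. The other two
rest on Schur-like decompositions of $T$ and $B$. Jia and Liu \cite{JL} extend
the analysis to invariant pairs and quote the first estimate from \cite{JZ}.
Shao \cite{Shao} analyzes a randomized variant of the method. He also shows by
a $3\times3$ pencil that the convergence of a Ritz value, described as
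unconditional in \cite{JZ}, needs an assumption on the projected problem.

We will prove the three estimates from two elementary lemmas. The whole
argument is contained in Lemmas \ref{lem:trial} and \ref{lem:two} and Theorems
\ref{thm:value}, \ref{thm:ritz} and \ref{thm:refined}, and its only tools are
Laurent expansions and the min--max principle. For the Ritz value we obtain an
explicit constant, controlled by the quantities that the proof in \cite{JZ}
treats as constants, and we drop the assumptions made there on the number of
Ritz values and the rank of their generalized eigenvectors. For the two
vectors our bounds are at least as small as those of \cite{JZ}, and they hold
under weaker hypotheses. We do not prove that a Ritz value converges
unconditionally, since this is false. In its place we prove convergence under
the assumption that $\sigma_{\min}(B(\lambda_0))$ stays away from zero at one
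fixed point $\lambda_0$.

Several ideas are borrowed. The use of $Px_*$ as a trial vector and the plan
of the proof for the Ritz vector come from \cite{JS1999,JS2001,JZ}. Locating
an eigenvalue by bounding a resolvent is the method of Bauer and Fike
\cite{BF}, which Kahan, Parlett and Jiang \cite{KPJ} apply to defective
matrices. The maximum principle is used to locate nonlinear eigenvalues in
\cite{BH}, and convergence orders given by reciprocals of pole orders are
classical for holomorphic operator functions \cite{Karma}. Lemma
\ref{lem:two} is an elementary relative of Wedin's $\sin\theta$ theorem
\cite{Wedin}, and we claim no novelty for it.

Sections \ref{sec:value}, \ref{sec:ritz} and \ref{sec:refined} treat the Ritz
value, the Ritz vector and the refined Ritz vector in turn, and compare each
bound with its counterpart in \cite{JZ}. Section \ref{sec:concl} contains
concluding remarks.

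\section{Convergence of the Ritz value}\label{sec:value}

Write the normalized projection of $x_*$ onto $\cW$ as
\[
  p=\frac{Px_*}{\sqrt{1-\eps^2}}=Wu,\qquad \|p\|=\|u\|=1 .
\]

\begin{lemma}\label{lem:trial}
For every $\lambda\in\Omega$,
\begin{equation}\label{trial}
  \|B(\lambda)u\|\le\|T(\lambda)p\|\le\|T(\lambda)x_*\|+\|T(\lambda)\|\eps .
\end{equation}
In particular, if $B(\lambda_*)$ is nonsingular, then
\begin{equation}\label{large}
  1\le\|B(\lambda_*)^{-1}\|\,\|T(\lambda_*)\|\,\eps .
\end{equation}
\end{lemma}

\begin{proof}
Since $x_*^Hp=\sqrt{1-\eps^2}$, we have $p=\sqrt{1-\eps^2}\,x_*+e$ with
$\|e\|=\eps$. Together with $B(\lambda)u=W^HT(\lambda)p$, this gives
\eqref{trial}. For \eqref{large}, use $u=B(\lambda_*)^{-1}B(\lambda_*)u$ and
$T(\lambda_*)x_*=0$.
\end{proof}

If $B(\lambda_*)$ is singular, then $\lambda_*$ is itself a Ritz value and
there is nothing to estimate. Otherwise $B$ is regular. For regular $B$,
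Cramer's rule shows that $B(\lambda)^{-1}$ is meromorphic in $\Omega$, and its
poles are the Ritz values. Let $m_\mu$ be the order of the pole at
$\mu$.\footnote{This agrees with \cite{JZ}, where $m_\mu$ is the largest
partial multiplicity of $\mu$. Indeed, the partial multiplicities are the
positive exponents in the local Smith form
$B(\lambda)=E(\lambda)\operatorname{diag}((\lambda-\mu)^{k_j})F(\lambda)$,
where $E$ and $F$ are analytic and invertible near $\mu$
\cite[section 2]{GT}. We use this fact only to match the notation.}
Choose any finite set of distinct Ritz values $\mu_1,\dots,\mu_s$, put
$m_i=m_{\mu_i}$, and split off the principal parts at these points:
\begin{equation}\label{pf}
  B(\lambda)^{-1}=R(\lambda)+\sum_{i=1}^s\sum_{j=1}^{m_i}
  \Bigl(\frac{r}{\lambda-\mu_i}\Bigr)^{j}R_{ij}.
\end{equation}

\begin{theorem}\label{thm:value}
Let $B(\lambda_*)$ be nonsingular. With the notation of \eqref{pf}, put
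\[
  \kappa=\|R(\lambda_*)\|+\sum_{i,j}\|R_{ij}\|,\qquad
  \theta_i=\Bigl(\frac{|\mu_i-\lambda_*|}{r}\Bigr)^{m_i}.
\]
If $\kappa\|T(\lambda_*)\|\eps<1$, then some $\mu_i$ lies in $\cD$. Whenever
some $\mu_i$ lies in $\cD$, the Ritz value $\mu=\mu_i$ with the smallest
$\theta_i$ satisfies
\begin{equation}\label{value}
  |\mu-\lambda_*|\le r\bigl(\kappa\|T(\lambda_*)\|\eps\bigr)^{1/m_\mu}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\theta=\min\{1,\theta_1,\dots,\theta_s\}$. For $1\le j\le m_i$,
\[
  \Bigl|\frac{r}{\lambda_*-\mu_i}\Bigr|^{j}\le\max\{1,1/\theta_i\}\le1/\theta .
\]
Hence \eqref{pf} gives $\|B(\lambda_*)^{-1}\|\le\kappa/\theta$, and
\eqref{large} gives $\theta\le\kappa\|T(\lambda_*)\|\eps$. Both assertions
follow, because $\theta_i\le1$ exactly when $\mu_i\in\cD$.
\end{proof}

\begin{remark}\label{rem:value}
Theorem 2.10 of \cite{JZ} states that $|\mu-\lambda_*|=O(\eps^{1/m_\mu})$ for
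the Ritz value $\mu=\mu_1\in\cD$ that approximates $\lambda_*$. It assumes
that
\[
  B(\lambda)^{-1}=Z(\lambda I-J)^{-1}Q^H+\widetilde R(\lambda),
\]
where $\widetilde R$ is analytic, $J$ is a Jordan matrix of order
$\widehat m\le m$, and $Z$ and $Q$ have full column rank. To recover it, take
all the Ritz values in \eqref{pf}. Write the part of $J$ belonging to $\mu_i$
as $\mu_iI+N_i$, and let $Z_i$ and $Q_i$ consist of the corresponding columns
of $Z$ and $Q$. Then $R=\widetilde R$ and $R_{ij}=r^{-j}Z_iN_i^{j-1}Q_i^H$, so
\[
  \kappa\le\|\widetilde R(\lambda_*)\|
  +\widehat m\max\{1,r^{-\widehat m}\}\,\|Z\|\,\|Q\| .
\]
The proof in \cite{JZ} treats $\|\widetilde R(\lambda_*)\|$, $\|Z\|$ and
$\|Q\|$ as bounded. It also takes the blocks of $\mu_1$ to be those that
determine the order of $\sigma_{\min}(\lambda_*I-J)$, which amounts to
$\theta_1=O(\theta)$. With the same conventions, the inequality
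$\theta\le\kappa\|T(\lambda_*)\|\eps$ gives their estimate, and the case
$\widetilde R=0$ gives their Theorem 2.3 for $A-\lambda I$. Neither
$\widehat m\le m$ nor the rank conditions are needed for \eqref{value}.
Moreover, the choice $s=1$ yields \eqref{value} for any prescribed Ritz value
$\mu\in\cD$; the other poles then enter $\kappa$ through $R(\lambda_*)$.
\end{remark}

No proof can give a constant that is independent of the projected problem, as
\cite[Example 3]{Shao} shows. The following example exhibits the same failure
in the Hermitian case, which is marked as unclear in \cite[Table 1]{Shao}.

\begin{example}\label{ex:value}
Let $\cW$ be the range of $V$, where $t>0$ and
\[
  T(\lambda)=\begin{pmatrix}\lambda&0&0\\0&0&1\\0&1&0\end{pmatrix},\qquad
  V=\begin{pmatrix}1&0\\0&1\\t&t^2/4\end{pmatrix},\qquad
  V^HT(\lambda)V=\begin{pmatrix}\lambda&t\\t&t^2/2\end{pmatrix}.
\]
The eigenvalue $\lambda_*=0$ is simple, with $x_*=(1,0,0)^T$ and $\eps\le t$.
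The last matrix has determinant $t^2(\lambda-2)/2$. Thus every $B$ is regular
and has the single, simple eigenvalue $\mu=2$. With $\Omega=\C$ and $r=3$, all
the stated hypotheses of \cite[Theorem 2.10]{JZ} hold. Nevertheless, no Ritz
value tends to $\lambda_*$ as $t\to0$.
\end{example}

In this example the projected problems approach a singular one. We call them
\emph{uniformly regular} if there are $\lambda_0\in\Omega$ and $\eta>0$,
independent of $\cW$, such that
\begin{equation}\label{unif}
  \sigma_{\min}(B(\lambda_0))\ge\eta .
\end{equation}
The next theorem is not needed for the three estimates. It shows that
\eqref{unif} restores convergence, with no assumption on $\kappa$.

\begin{theorem}\label{thm:unif}
There is a constant $M$, depending only on $T$, $\cD$, $\lambda_0$ and $\eta$,
with the following property. If \eqref{unif} holds and $\mu_1,\dots,\mu_s$ are
all the distinct Ritz values in $\cD$, then
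\begin{equation}\label{product}
  \prod_{i=1}^s\Bigl(\frac{|\mu_i-\lambda_*|}{2r}\Bigr)^{m_i}
  \le M\|T(\lambda_*)\|\eps ,
\end{equation}
where an empty product equals $1$. Consequently, under \eqref{unif}, some Ritz
value $\mu$ tends to $\lambda_*$ as $\eps\to0$. If it is the only one in
$\cD$, then $|\mu-\lambda_*|\le2r(M\|T(\lambda_*)\|\eps)^{1/m_\mu}$.
\end{theorem}

\begin{proof}
For each $m\le n$, the orthonormal $n\times m$ matrices $W$ satisfying
\eqref{unif} form a compact set. For each such $W$, the function $\det B$ has
finitely many zeros in $\cD$, so it has none on some circle $\Gamma\subset\cD$
centered at $\lambda_*$. By continuity, $\|B(\lambda)^{-1}\|$ is bounded on
$\Gamma$ uniformly over a neighborhood of $W$. Passing to a finite subcover,
we find one $M$ such that every admissible $W$ has a circle $\Gamma$ of this
kind on which $\|B(\lambda)^{-1}\|\le M$.

We may assume that $B(\lambda_*)$ is nonsingular, since otherwise the left
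side of \eqref{product} vanishes. Put
$q(\lambda)=\prod_i((\lambda-\mu_i)/(2r))^{m_i}$. Then $|q|\le1$ on $\cD$, and
$qB^{-1}$ is analytic on $\cD$. Its value at $\lambda_*$ is its mean over
$\Gamma$, so $|q(\lambda_*)|\,\|B(\lambda_*)^{-1}\|\le M$. With \eqref{large},
this proves \eqref{product}. Once $M\|T(\lambda_*)\|\eps<1$, the product
cannot be empty, so $\cD$ contains a Ritz value. Convergence follows because
$r$ can be taken arbitrarily small, and the last assertion is the case $s=1$.
\end{proof}

For a matrix polynomial with a definite leading coefficient, one large
$\lambda_0$ satisfies \eqref{unif} for all subspaces. This covers the settings
of \cite{JS1999,JS2001,HJL}, where convergence is indeed unconditional. The
product in \eqref{product} cannot be replaced by its smallest factor: in
\cite[Example 2]{Shao}, a problem $A-\lambda I$ has $m$ simple Ritz values,
each at a distance of order $\eps^{1/m}$ from $\lambda_*$.

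\section{Convergence of the Ritz vector}\label{sec:ritz}

If $m=1$, then $\widetilde x$ and $\widehat x$ are multiples of $p$ and their
error is exactly $\eps$. We therefore assume $m\ge2$ from now on. Put
$\Delta=\|T(\mu)-T(\lambda_*)\|$. By $T(\lambda_*)x_*=0$ and Taylor's theorem,
\begin{equation}\label{taylor}
  \|T(\mu)x_*\|\le\Delta\le\|T'(\lambda_*)\|\,|\mu-\lambda_*|
  +\gamma|\mu-\lambda_*|^2\qquad(\mu\in\cD),
\end{equation}
where $\gamma$ depends only on $T$ and $\cD$.

By the min--max principle, the second smallest singular value of a square or
tall matrix $A$ is
\begin{equation}\label{minmax}
  \sigma_2(A)=\min_{\dim\mathcal S=2}\ \max_{v\in\mathcal S,\ \|v\|=1}\|Av\| .
\end{equation}
It follows that $\sigma_2(AW)\ge\sigma_2(A)$ and
$\sigma_2(A+E)\ge\sigma_2(A)-\|E\|$. If $A$ is square and $X$ is an
orthonormal basis of a hyperplane, then every $\mathcal S$ contains a unit
vector of that hyperplane, so
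\begin{equation}\label{compress}
  \sigma_2(A)\ge\sigma_{\min}(AX)\ge\sigma_{\min}(X^HAX).
\end{equation}

\begin{lemma}\label{lem:two}
For all unit vectors $v$ and $w$,
\[
  \sigma_2(A)\sin\angle(v,w)\le\|Av\|+\|Aw\| .
\]
\end{lemma}

\begin{proof}
We may assume that $v$ and $w$ are independent. By \eqref{minmax}, some unit
vector $\alpha v+\beta w$ satisfies
$\sigma_2(A)\le\|A(\alpha v+\beta w)\|\le|\alpha|\|Av\|+|\beta|\|Aw\|$.
Projecting this vector onto $w^\perp$ and onto $v^\perp$ shows that $|\alpha|$
and $|\beta|$ are at most $1/\sin\angle(v,w)$.
\end{proof}

\begin{theorem}\label{thm:ritz}
If $\sigma_2(B(\lambda_*))>0$, then every Ritz pair $(\mu,\widetilde x)$
satisfies
\begin{equation}\label{ritz}
  \sin\angle(\widetilde x,x_*)\le
  \eps+\frac{\|T(\lambda_*)\|\eps+\Delta}{\sigma_2(B(\lambda_*))}.
\end{equation}
\end{theorem}

\begin{proof}
We have $\|B(\lambda_*)u\|\le\|T(\lambda_*)\|\eps$ by \eqref{trial}, and
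$\|B(\lambda_*)z\|=\|(B(\lambda_*)-B(\mu))z\|\le\Delta$. By Lemma
\ref{lem:two}, the fraction in \eqref{ritz} bounds
$\sin\angle(z,u)=\sin\angle(\widetilde x,p)$. Now use $\sin\angle(p,x_*)=\eps$
and the triangle inequality for $\sin\angle(v,w)=\|vv^H-ww^H\|$.
\end{proof}

\begin{remark}
Let $C(\lambda)=Z_\perp^HB(\lambda)Z_\perp$, where $Z_\perp$ is an orthonormal
basis of $z^\perp$. If $\sigma_{\min}(C(\lambda_*))>0$ and $\mu\in\cD$, then
\eqref{taylor}, \eqref{compress} and \eqref{ritz} give
\[
  \sin\angle(\widetilde x,x_*)\le
  \Bigl(1+\frac{\|T(\lambda_*)\|}{\sigma_{\min}(C(\lambda_*))}\Bigr)\eps
  +\frac{\|T'(\lambda_*)\|\,|\mu-\lambda_*|+\gamma|\mu-\lambda_*|^2}
        {\sigma_{\min}(C(\lambda_*))}.
\]
This is the bound of \cite[Theorem 3.3]{JZ} without its factor
$(1-\eps^2)^{-1/2}$. If $\mu$ is simple, as is assumed there, then
$\widetilde x$ is unique because the null space of $B(\mu)$ is
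one-dimensional. In the same way, Lemma \ref{lem:two} with $A=T(\mu)$ and
$w=x_*$ gives the residual bound of \cite[Theorem 3.1]{JZ}.
\end{remark}

Thus $\widetilde x$ converges if $\eps\to0$, $\mu\to\lambda_*$ and
$\sigma_2(B(\lambda_*))$ stays away from zero. A known example (see
\cite{JS2001} and \cite[Example 1]{Shao}) shows that the last condition cannot
be omitted, even when \eqref{unif} holds.

\begin{example}
Take $\lambda_*=0$, $x_*=(1,0,0)^T$ and
\[
  T(\lambda)=\begin{pmatrix}\lambda&0&0\\0&\lambda&1\\0&1&\lambda\end{pmatrix},
  \qquad
  W=\begin{pmatrix}\sqrt{1-\eps^2}&0\\0&1\\\eps&0\end{pmatrix},\qquad
  B(\lambda)=\begin{pmatrix}\lambda&\eps\\\eps&\lambda\end{pmatrix}.
\]
The Ritz values $\mp\eps$ converge to $\lambda_*$, but the angles between
$x_*$ and the Ritz vectors $W(1,\pm1)^T/\sqrt2$ tend to $\pi/4$. For $\eps=0$,
every unit vector of $\cW$ is a Ritz vector.
\end{example}

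\section{Convergence of the refined Ritz vector}\label{sec:refined}

For the refined Ritz vector, the role of $B$ is taken over by $T$ itself.

\begin{theorem}\label{thm:refined}
Let $\mu\in\Omega$ be arbitrary, let $\widehat x$ satisfy \eqref{refined}, and
put $K=\|T(\mu)x_*\|+\|T(\mu)\|\eps$. Then
\begin{equation}\label{refbound}
  \|T(\mu)\widehat x\|\le K,\qquad
  \sigma_2(T(\mu))\sin\angle(\widehat x,x_*)\le K .
\end{equation}
If $\|T(\mu)\widehat x\|<\sigma_2(T(\mu))$, then $\widehat x$ is unique.
\end{theorem}

\begin{proof}
Write $A=T(\mu)$, $\sigma=\sigma_2(A)$, $\rho=\|A\widehat x\|$ and
$\varphi=\angle(\widehat x,x_*)$. By \eqref{refined} and \eqref{trial},
$\rho\le\|Ap\|\le K$. The vector $W^H\widehat x$ is a right singular vector of
$AW$ for its smallest singular value $\rho$, and the remaining singular values
are at least $\sigma_2(AW)\ge\sigma$. This proves uniqueness when
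$\rho<\sigma$. It also shows that
\begin{equation}\label{orth}
  Aw\perp A\widehat x\quad\text{and}\quad\|Aw\|\ge\sigma\|w\|
  \qquad\text{for all }w\in\cW\text{ with }w\perp\widehat x .
\end{equation}

If $\rho\le\sigma\eps$, then Lemma \ref{lem:two} gives
$\sigma\sin\varphi\le\|Ax_*\|+\sigma\eps\le K$. If $\rho>\sigma\eps$, write
$Px_*=(\widehat x^Hx_*)\widehat x+w$. Then $w\in\cW$, $w\perp\widehat x$ and
$\|w\|^2=\sin^2\varphi-\eps^2$. By $\|Ap\|\le K$ and \eqref{orth},
\begin{align*}
  (1-\eps^2)K^2\ge\|APx_*\|^2&=\rho^2\cos^2\varphi+\|Aw\|^2\\
  &\ge\sigma^2(\eps^2\cos^2\varphi+\sin^2\varphi-\eps^2)
  =(1-\eps^2)\sigma^2\sin^2\varphi .\qedhere
\end{align*}
\end{proof}

\begin{corollary}\label{cor:refined}
Let $\lambda_*$ be simple or, more generally, let $T(\lambda_*)$ have rank
$n-1$. If $\eps\to0$ and $\mu\to\lambda_*$, then $\widehat x$ is eventually
unique, and both $\|T(\mu)\widehat x\|$ and $\sin\angle(\widehat x,x_*)$ are
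$O(\eps+|\mu-\lambda_*|)$, with constants independent of $\cW$.
\end{corollary}

\begin{proof}
By \eqref{taylor}, $K=O(\eps+|\mu-\lambda_*|)$, while
$\sigma_2(T(\mu))\ge\sigma_2(T(\lambda_*))-\Delta$ and
$\sigma_2(T(\lambda_*))>0$. Apply Theorem \ref{thm:refined}.
\end{proof}

\begin{remark}
Let $L(\lambda)=X_\perp^HT(\lambda)X_\perp$, where $X_\perp$ is an orthonormal
basis of $x_*^\perp$. For $\mu\in\cD$, Taylor's theorem gives, with a constant
$\beta$,
\[
  \sigma_{\min}(L(\mu))\ge\sigma_{\min}(L(\lambda_*))
  -\|L'(\lambda_*)\|\,|\mu-\lambda_*|-\beta|\mu-\lambda_*|^2 .
\]
Theorem 4.1 of \cite{JZ} assumes that the right side is positive. It asserts
that
\[
  \|T(\mu)\widehat x\|\le\frac{K}{\sqrt{1-\eps^2}},\qquad
  \sin\angle(\widehat x,x_*)\le
  \frac{K}{\sqrt{1-\eps^2}\,\sigma_{\min}(L(\mu))},
\]
together with the bounds obtained by inserting \eqref{taylor} into $K$. All of
these follow from \eqref{refbound} and \eqref{compress}. The uniqueness result
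\cite[Theorem 4.3]{JZ} follows as well, since its hypotheses imply
$\|T(\mu)\widehat x\|<\sigma_2(T(\lambda_*))-\Delta$. Our interlacing argument
for uniqueness is the one used there, and the splitting \eqref{orth} also
underlies the comparison of residuals in \cite{Jia2004} and
\cite[Theorem 5.2]{JZ}.
\end{remark}

\begin{remark}
The proof above also closes two gaps in \cite{JZ}. First, the angle bound is
deduced there from \cite[Theorem 3.1]{JZ}, but the terms in $|\mu-\lambda_*|$
that this theorem adds to the residual norm are omitted. Our distinction
between $\rho\le\sigma\eps$ and $\rho>\sigma\eps$ shows that the stated bound
is nevertheless correct; Lemma \ref{lem:two} alone would give $2K$ in place of
$K$. Second, simplicity of $\lambda_*$ does not make $L(\lambda_*)$
nonsingular. For
$T(\lambda)=\bigl(\begin{smallmatrix}0&1\\\lambda&0\end{smallmatrix}\bigr)$
and $\lambda_*=0$ we have $L\equiv0$, whereas $\sigma_2(T(0))=1$ and Corollary
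\ref{cor:refined} applies.
\end{remark}

The angle bound in \eqref{refbound} is attained when $T(\mu)=I-x_*x_*^H$,
where both sides equal $\eps$. The hypothesis $\mu\to\lambda_*$ in Corollary
\ref{cor:refined} cannot be dropped. In Example \ref{ex:value}, a unit vector
$v$ satisfies $\|T(2)v\|^2=1+3|x_*^Hv|^2$. Hence $\widehat x$ is a multiple of
the second column of $V$ and is orthogonal to $x_*$ for every $t>0$.

\section{Concluding remarks}\label{sec:concl}

The three estimates of \cite{JZ} all come from the small residual of the
projected eigenvector. This residual makes $\|B(\lambda_*)^{-1}\|$ large,
which places a Ritz value near $\lambda_*$ provided that $\kappa$ and the pole
orders stay bounded, or that the projected problems are uniformly regular. Some
such hypothesis is unavoidable. Once a Ritz value converges to the simple
eigenvalue $\lambda_*$, each vector is controlled by a second smallest
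singular value. For the Ritz vector it is $\sigma_2(B(\lambda_*))$, which
depends on the subspace and may tend to zero. For the refined Ritz vector it
is $\sigma_2(T(\mu))$, which has a positive limit, so no further condition is
needed.

\end{document}
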